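# The Capacity of History-dependent Sign Dynamics in Strongly Diluted Attractor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the history-dependent dynamics of Meilijson and Ruppin, a neuron combines its past input fields by Bayes' rule and signals the sign of its belief. They analyzed two iterations. We determine what happens when the network is left running. We work in the strongly diluted, asymmetric limit, with random activation and with beliefs formed from the input fields alone. An arbitrarily weak cue is amplified to a macroscopic overlap if and only if the number of memories per incoming synapse is below an explicit constant $\alpha_c\approx0.727$. This capacity is the same at every activity level $\rho$, whereas the memoryless capacity is $2\rho/\pi$. We also show that the overlap never converges at an exponential rate. The proofs rest on a representation of the signs of a Brownian motion by a planar electrical network.

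## 1 Introduction

A neuron in the Hopfield model [1] signals the sign of its latest input field. Meilijson and Ruppin [2] replaced this field by a *generalized field*, the linear combination of present and past fields that determines the neuron's posterior belief. They showed that the change improves retrieval in two iterations. We ask whether the advantage lasts. If neurons remember every field they have received, but only ever signal their preferred sign, does the network have a larger capacity?

The model is that of [2]. There are $N$ neurons, $m$ random memories $\xi^\mu$ and one true memory $\xi=\xi^{m+1}$, all with independent and equally likely entries $\pm1$. The weights are $W^*_{ij}=\sum_{\mu=1}^{m+1}\xi_i^\mu\xi_j^\mu$. Each neuron independently chooses $K$ other neurons from which it receives synapses, and $I_{ij}$ indicates that $i$ has chosen $j$. The entries of the cue $X^{(0)}$ agree with those of $\xi$ independently with probability $(1+\epsilon)/2$, where $0<\epsilon<1$. The activity indicators $I_j^{(t)}$ are independent and equal to 1 with probability $\rho\in(0,1]$. The dynamics are

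$$f_i^{(t)}=\frac1K\sum_jW^*_{ij}I_{ij}I_j^{(t)}X_j^{(t-1)},\qquad G_i^{(t)}=\sum_{k\le t}\beta_{tk}f_i^{(k)},\qquad X_i^{(t)}=\operatorname{Sgn}G_i^{(t)}. \tag{1}$$

For each $t$ we let $N\to\infty$, and then $K,m\to\infty$ with $m/K\to\alpha\in(0,\infty)$. The coefficients $\beta_{tk}$ are the Bayesian ones: in the limit,

$$P(\xi_i=1\mid f_i^{(1)},\dots,f_i^{(t)})=\frac1{1+e^{-2G_i^{(t)}}}. \tag{2}$$

Thus a neuron transmits its cue bit but does not use it as a prior. This is the policy called $\gamma=0$ in [2]. Performance is measured by the overlap $\epsilon_t=\lim E(\xi_iX_i^{(t)})$. We shall see that $\epsilon_t$, $t\ge1$, increases strictly to a limit $\epsilon_\infty$.

Let $\Phi$ be the standard normal distribution function, and put

$$H(\theta)=\sum_{j=0}^\infty\frac{\binom{2j}{j}4^{-j}}{1+4j(j+1)\cos^2\theta},\qquad \alpha_c=\exp\Big\{-\frac2\pi\int_0^{\pi/2}\log H(\theta)\,d\theta\Big\}. \tag{3}$$

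**Theorem 1.** *In the model and limit above, fix any $\rho\in(0,1]$.*

*(i) If $\alpha<\alpha_c$, then for an absolute constant $C$,*

$$2\Phi\Big(\sqrt{\tfrac12(1-\alpha/\alpha_c)}\Big)-1\ \le\ \liminf_{\epsilon\to0}\epsilon_\infty\ \le\ \limsup_{\epsilon\to0}\epsilon_\infty\ \le\ C\sqrt{\alpha_c-\alpha}.$$

*(ii) If $\alpha\ge\alpha_c$, then $\epsilon_\infty\to0$ as $\epsilon\to0$.*

**Theorem 2.** *In the same model, fix any $\alpha$, $\epsilon$ and $\rho$. If $\rho=1$, then $\log\frac1{\epsilon_\infty-\epsilon_t}=o(t^{5/7})$. If $\rho<1$, then $t^2(\epsilon_\infty-\epsilon_t)\to\infty$.*

Previous research supplies two benchmarks. Derrida, Gardner and Zippelius [3] solved the memoryless dynamics under strong dilution. With activity $\rho$ their recursion reads $\epsilon_{t+1}=2\Phi(\epsilon_t\sqrt{\rho/\alpha})-1$. Its capacity is $2\rho/\pi$, and it converges geometrically at every other load. At the other extreme, fully active neurons that transmit real-valued beliefs obey the recursion of Bayesian approximate message passing, whose threshold is 1 [4]. That algorithm is optimal among first-order methods for rank-one estimation [5, 6].

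For two-valued signals, hysteresis was studied in [7], and the two-iteration theory of [2] was extended in [8]. Bayesian agents that announce binary decisions on trees appear in [9]. Jain et al. [10] proved that messages from a bounded alphabet miss the Kesten–Stigum threshold. Their theorem does not apply to (1), where the sequence of signs sent by a neuron has unbounded length. We know of no earlier determination of the long-run behavior of (1).

The paper is organized as follows. Section 2 reduces the dynamics to a regression on the signs of a Brownian motion, sampled at times which the network itself generates. Section 3 gives the positivity properties of this regression, whose main proof is in the Appendix. Section 4 shows that sampling at *all* times would give capacity $\alpha_c$. Section 5 contains the main step: the network can come to rest only by sampling so densely that it loses nothing to first order. Section 6 evaluates $\alpha_c$.

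## 2 Many iterations: the Bayesian approach

From now on $\xi$ denotes a single fair sign and $X$ its cue bit. Let $Z$ be a standard Brownian motion and $I_1,I_2,\dots$ Bernoulli($\rho$) variables, independent of each other and of $(\xi,X)$. Put

$$Y(s)=s\xi+Z(s),\qquad\sigma(s)=\operatorname{Sgn}Y(s),\qquad\sigma(\infty)=\xi.$$

Define recursively

$$S_1=I_1X,\qquad \alpha s_t=E(\Pi_t\xi)^2,\qquad S_{t+1}=I_{t+1}\sigma(s_t),$$

where $\Pi_t$ is the orthogonal projection in $L^2$ on the span of $S_1,\dots,S_t$. The following reduction combines the tree argument of [3] with the projection idea of [6].

**Lemma 1.** *Choose $\beta_{tk}$ so that $\Pi_t\xi=\alpha\sum_k\beta_{tk}S_k$. Then (2) holds, and $(\xi_i,G_i^{(1)},\dots,G_i^{(t)})$ converges in law to $(\xi,Y(s_1),\dots,Y(s_t))$. In particular, $\epsilon_t=2\Phi(\sqrt{s_t})-1$.*

**Proof:** As $N\to\infty$, the synapses within $t$ steps upstream of $i$ form a tree with probability tending to one. On a tree the variables $W_{ij}=W^*_{ij}-\xi_i\xi_j$ are independent sums of $m$ fair signs, independent of the true memory, the cue and the activity. Hence the vector of the first $t$ fields of $i$ is

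$$\frac1K\sum_{j:\,I_{ij}=1}(\xi_i\xi_j+W_{ij})\,\mathbf S_j,$$

where $\mathbf S_j$ is the vector of signals of $j$. The pairs $(\xi_j,\mathbf S_j)$ are bounded and i.i.d., and are independent of the $W_{ij}$ and of the memory, cue and activity bits of $i$.

By induction their law tends to that of $(\xi,\mathbf S)$, with $\mathbf S=(S_1,\dots,S_t)$. Since $EW_{ij}^4\le3m^2$, Lyapunov's theorem gives the limiting field vector

$$\xi_i\,E(\xi\mathbf S)+N\big(0,\alpha E(\mathbf S\mathbf S^{T})\big),$$

with noise independent of the bits of $i$. The normal equations $\alpha E(\mathbf S\mathbf S^T)\beta_t=E(\xi\mathbf S)$ show that the log-likelihood ratio is $2G_i^{(t)}$. They also show that, given $\xi_i$, the generalized fields have means $s_k\xi_i$ and covariances $\min(s_k,s_l)$. As $s_1>0$, these Gaussian variables have no atom at zero. So their signs converge as well, which completes the induction. $\square$

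An *observation at time* $b\in(0,\infty)$ is a variable $\sigma(b)+\text{noise}$. The noises of different observations are orthogonal to each other and to all $\sigma(s)$, $s\le\infty$. An observation is *exact* if its noise is zero. A *record* is a finite set of observations. We identify a finite set of times with the record of exact observations at those times. For a record $B$, let $\Pi_B$ be the projection on its span, and let $V(B)=E(\Pi_B\xi)^2$.

The variable $S_{k+1}/\rho$ is an observation at time $s_k$, with noise variance $\nu=(1-\rho)/\rho$. Let $A_t$ be the record of these observations for $1\le k\le t$, and put $\delta=\rho\epsilon^2$. The variable $S_1/(\rho\epsilon)$ equals $\xi$ plus a noise of variance $1/\delta-1$, orthogonal to $\xi$ and to $A_t$. Including it therefore adds $\delta/(1-\delta)$ to the reciprocal $1/(1-V(A_t))$ of the residual variance. This gives

$$\alpha s_{t+1}=F(V(A_t)),\qquad F(y)=\delta+\frac{(1-\delta)^2y}{1-\delta y},\qquad(1-\delta)^2\le F'\le1\ \text{ on }[0,1]. \tag{4}$$

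The sequence $s_t$ is nondecreasing and has a limit $s_\infty\le1/\alpha$.

## 3 The rationale: diminishing returns of history

Let $\Gamma(a,b)=E\,\sigma(a)\sigma(b)$ and

$$U(g)=\frac{e^{-g/2}}{\sqrt{2\pi g}},\qquad n(y)=\frac{e^{-y/2}}{\sqrt{2\pi y^3}}.$$

Let $\kappa$ be the measure on $\{0<g<d\le\infty\}$ with density $U(g)n(d-g)$ for $d<\infty$ and with density $U(g)$ on the line $d=\infty$.

**Lemma 2.** *For finite $a>0$ and $a\le b\le\infty$,*

$$\Gamma(a,b)=1-\int_a^b\frac{\sqrt a\,e^{-y/2}}{\pi y\sqrt{y-a}}\,dy=\kappa\big((0,a)\times[b,\infty]\big). \tag{5}$$

*Consequently, for finitely many times $b\in(0,\infty]$ and $\varphi(y)=\sum_{b>y}w_b$,*

$$E\Big(\sum_bw_b\sigma(b)\Big)^2=\iint(\varphi(g)-\varphi(d))^2\,d\kappa. \tag{6}$$

**Proof:** At a zero of $Y$ the two values of $\xi$ are equally likely, so the future of $Y$ is symmetric. Hence $\Gamma(a,b)$ is the probability of no zero in $[a,b]$.

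Under Wiener measure, the last zero $g$ before $a$ and the first zero $d$ after $a$ have joint density $(2\pi)^{-1}g^{-1/2}(d-g)^{-3/2}$ [11]. The drift multiplies this by the likelihood ratio at time $d$, which is $e^{-d/2}$. Integrating over $g$ gives the first formula. The second follows because $\Gamma(a,\infty)=2\Phi(\sqrt a)-1=\int_0^aU$. Expanding the square gives (6). $\square$

By (6), signs at distinct times are linearly independent. By (5), for times bounded away from zero,

$$E(\sigma(a)-\sigma(b))^2\le C|a-b|^{1/2}. \tag{7}$$

Define the partial covariance and the residual correlation with the memory by

$$\Gamma_B(u,v)=E\big[(\sigma(u)-\Pi_B\sigma(u))\,\sigma(v)\big],\qquad e_B(u)=\Gamma_B(u,\infty).$$

Adding a new observation at time $a$, with noise variance $\nu_a$, replaces $\Gamma_B(u,v)$ by

$$\Gamma_B(u,v)-\frac{\Gamma_B(u,a)\Gamma_B(a,v)}{\Gamma_B(a,a)+\nu_a}. \tag{8}$$

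**Lemma 3.** *Every record $B$ has the following properties.*

*(i) $\Gamma_B(u,v)\ge0$ for all $u,v\in(0,\infty]$.*

*(ii) $\Gamma_B(z,u)\,e_B(v)\ge\Gamma_B(z,v)\,e_B(u)$ for $z<u<v<\infty$.*

The proof is in the Appendix. We draw three consequences from (i).

First, by (8), $\Gamma_B$ decreases as $B$ grows. The weights in the regression of any $\sigma(v)$ on $B$ are nonnegative, since each is a partial covariance divided by a partial variance.

Second, applying (i) to $B\cup\{a\}$ gives

$$\Gamma_B(u,a)\Gamma_B(a,v)\le\Gamma_B(a,a)\Gamma_B(u,v). \tag{9}$$

Third, observations have diminishing returns. For records $B\subset B'$ and a finite set of times $D$,

$$V(B'\cup D)-V(B')\le V(B\cup D)-V(B). \tag{10}$$

It suffices to check this for one time $z$ not exactly observed in $B'$. The gain from $z$ is the product of $e_B(z)$ and $e_B(z)/\Gamma_B(z,z)$. The first factor decreases as $B$ grows. By (8), an observation at $a$ does not increase the second if $\Gamma_B(a,z)e_B(z)\le\Gamma_B(z,z)e_B(a)$, which is an instance of (9).

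**Lemma 4.** *Let all times in $B$ be at most $s$, and let $w_b$ be the weights of $\Pi_B\xi$. Then $e_B$ is strictly increasing and concave on $[s,\infty)$. Moreover, for $0<x\le s/2$,*

$$\sum_{b\ge s-x}w_b\le Cx^{-1/2}e_B(s+x), \tag{11}$$

*where $C$ is independent of $B$ and $x$, and uniform for $s$ in compact subsets of $(0,\infty)$.*

**Proof:** We have $e_B(v)=\Gamma(v,\infty)-\sum w_b\Gamma(b,v)$. For $v>s$, (5) gives

$$e_B'(v)=U(v)+\sum_bw_b\frac{\sqrt b\,e^{-v/2}}{\pi v\sqrt{v-b}},$$

which is positive and decreasing. Integrate over $(s,s+x)$ and use $e_B(s)\ge0$. $\square$

In particular, an observation later than all previous ones strictly increases $V$. By (4) and induction, $s_t$ is strictly increasing.

## 4 The value of a complete history

Let $\bar V(s)$ be the supremum of $V(B)$ over finite sets $B\subset(0,s]$. Noise cannot help, so $V(B)\le\bar V(s)$ for every record $B$ with times at most $s$. For such a record and $s'>s$,

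$$\sup_{D\subset(s,s']\text{ finite}}V(B\cup D)-V(B)\ \ge\ \bar V(s')-\bar V(s). \tag{12}$$

Indeed, for any finite $D_0\subset(0,s]$, inequality (10) gives

$$V(B\cup D)-V(B)\ge V(B\cup D_0\cup D)-V(B\cup D_0)\ge V(D_0\cup D)-\bar V(s).$$

Thus gaps in past sampling never reduce what can be gained from the future.

Write $\mu(b)=\Gamma(b,\infty)$. The small-time versions of $\mu$ and $\Gamma$ are

$$\mu_0(b)=\sqrt{2b/\pi},\qquad\Gamma_0(a,b)=\frac2\pi\arcsin\sqrt{a/b}\quad(a\le b).$$

By (5), $\mu\le\mu_0$ and $\Gamma\ge\Gamma_0$. Put

$$V_0(B)=\sup_{w\ne0}\frac{\big(\sum w_b\mu_0(b)\big)^2}{\sum w_aw_b\Gamma_0(a,b)}.$$

**Lemma 5.** *The supremum of $V_0(B)$ over finite $B\subset(0,s]$ is $\alpha_cs$. Also $2/\pi<\alpha_c<1$.*

**Proof:** By scaling, take $s=1$. Let $h(z)=\sum w_bb^z$, so that the numerator is $\frac2\pi h(\frac12)^2$. For the denominator, expand

$$\arcsin y=\sum_j\binom{2j}j4^{-j}\frac{y^{2j+1}}{2j+1},$$

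and use the Fourier transform $2\lambda/(\lambda^2+\omega^2)$ of $e^{-\lambda|\tau|}$, with $\lambda=j+\frac12$ and $\tau=\log(a/b)$. The denominator becomes

$$\frac2\pi\int|h(i\omega)|^2H(\theta)\,dP,\qquad\omega=\tfrac12\tan\theta,\qquad dP=\frac{d\omega}{2\pi(\omega^2+\frac14)}=\frac{d\theta}\pi.$$

Taking $h=1$ shows that $\int H\,dP=\pi/2$. Since $H>1$ and $H$ is not constant, the inequality of arithmetic and geometric means gives $2/\pi<\alpha_c<1$.

The map $\zeta=(z-\frac12)/(z+\frac12)$ takes the right half-plane to the unit disc, and takes $P$ to the uniform law on the circle. Szegő's theorem [12] states that, for an integrable weight $H\ge0$, the infimum of $\int|h|^2H\,dP$ over polynomials in $\zeta$ with constant term 1 is $\exp\int\log H\,dP$. Here this equals $1/\alpha_c$, and real coefficients suffice because $H$ is even.

Our sums $h$ have the same infimum. A polynomial in $\zeta$ is the Laplace transform of a finite signed measure on $[0,\infty)$, so it is a bounded pointwise limit of such sums. Conversely, each sum is bounded and analytic in the half-plane. Hence $\int\log|h|\,dP\ge\log|h(\frac12)|$, and Jensen's inequality gives $\int|h|^2H\,dP\ge h(\frac12)^2/\alpha_c$. $\square$

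**Lemma 6.**

*(i) $\bar V(s)\le\alpha_cs\,(1-c_0\min(s,1))$ for an absolute constant $c_0>0$.*

*(ii) $\bar V(s')-\bar V(s)\ge\alpha_c(1-2s')(s'-s)$ for $0<s<s'$.*

*(iii) For each compact subinterval of $(0,\infty)$ there is $c>0$ such that $\bar V(s')-\bar V(s)\ge c(s'-s)$ for all $s<s'$ in it.*

**Proof of (i):** Let $B\subset(0,s]$ have regression weights $w\ge0$. Then

$$\sum w_aw_b\Gamma_0(a,b)\le\sum w_aw_b\Gamma(a,b)=\sum w_b\mu(b)=V(B).$$

The first sum only decreases if weights are discarded. The ratio $\mu(b)/\mu_0(b)=\int_0^1e^{-by^2/2}dy$ decreases in $b$. Let $\vartheta$ be its value at $s/2$. By Lemma 5,

$$V(B)\le\vartheta\sum_bw_b\mu_0(b)+(1-\vartheta)\sum_{b\le s/2}w_b\mu_0(b)\le\Big(\vartheta+\frac{1-\vartheta}{\sqrt2}\Big)\sqrt{\alpha_cs\,V(B)}.$$

The claim follows because $1-\vartheta$ is at least a constant times $\min(s,1)$.

**Proof of (ii):** Substituting $y=a/\cos^2\theta$ in (5) gives

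$$\Gamma(a,b)=1-\frac2\pi\int_0^{\arccos\sqrt{a/b}}e^{-a/(2\cos^2\theta)}d\theta.$$

Hence, for $a\le b\le1$,

$$s\,\partial_s\Gamma(sa,sb)\le\frac s\pi\sqrt{a(b-a)}\le\frac s2\Gamma_0(a,b)\le\frac s2\Gamma(sa,sb).$$

Also $s\,\partial_s\mu(sb)=sb\,U(sb)\ge\frac12e^{-s/2}\mu(sb)$.

Fix $B\subset(0,1]$, and differentiate $V(sB)=\max_w(2w^T\mu-w^T\Gamma w)$ at its nonnegative maximizer. We obtain

$$s\,\partial_sV(sB)\ge(e^{-s/2}-s/2)V(sB)\ge(1-s)V(sB).$$

So $e^sV(sB)/s$ is nondecreasing, and its limit at zero is $V_0(B)$. Taking the supremum over $B$, we see that $e^s\bar V(s)/s$ is nondecreasing and at least $\alpha_c$. For $s'\le\frac12$ this yields

$$\bar V(s')-\bar V(s)\ge\alpha_c(s'e^{-s'}-se^{-s})\ge\alpha_c(1-2s')(s'-s).$$

For $s'>\frac12$ the claim is trivial.

**Proof of (iii):** Let $B\subset(0,s]$ contain $s$, and let $\varphi$ correspond to its regression weights as in (6). Then $\varphi$ is nonincreasing and vanishes beyond $s$, and

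$$1-V(B)=\int U(1-\varphi)^2+\iint_{d<\infty}(\varphi(g)-\varphi(d))^2d\kappa.$$

We have $\varphi\le1$, since otherwise truncation at 1 would reduce this error.

Now use the same weights at the times $\lambda B$, where $\lambda=s'/s$. The first term does not increase. After a change of variables, the integrand of the second is multiplied by $e^{-(\lambda-1)d/2}$. Counting only the saving on $g<s<d$, we get

$$V(\lambda B)-V(B)\ge\big(1-e^{-(s'-s)/2}\big)\int_s^\infty n(y)\,dy\int U\varphi^2.$$

Since $U$ is a probability density, $\int U\varphi^2\ge(\int U\varphi)^2=V(B)^2\ge\mu(s)^4$. Take the supremum over $B$. $\square$

## 5 The final iterations

Fix $\alpha$, $\epsilon$ and $\rho$. In Lemmas 7–10, the positive constants $c$ and $C$ depend only on these parameters. Put $R_t=s_\infty-s_t$ and $V_\infty=\lim V(A_t)$. By (4),

$$V_\infty-V(A_t)\le\frac{\alpha}{(1-\delta)^2}R_t. \tag{13}$$

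We shall show that the left side is at least $\bar V(s_\infty)-\bar V(s_t)-o(R_t)$. The idea is that every poorly sampled interval near $s_\infty$ multiplies the residual correlation by a definite factor. Inequality (13) limits that correlation, so there can be few such intervals.

Let $\mathcal M$ be the closed span of all the $A_t$. Averaging late observations and using (7), we see that $\sigma(s_\infty)\in\mathcal M$. Let $A_t^+$ be $A_t$ together with an exact observation at $s_t$.

**Lemma 7.** *For large $t$, every record $B\supset A_t^+$ with times at most $s_t$ satisfies*

$$cR_t^{3/4}\le e_B(s_\infty)\le CR_t^{3/4}.$$

**Proof:** For the upper bound we may take $B=A_t^+$. Adding the time $s_\infty$ gains $e_B(s_\infty)^2/\Gamma_B(s_\infty,s_\infty)$. By (10), and because $\sigma(s_\infty)\in\mathcal M$, this gain is at most $V_\infty-V(A_t)\le CR_t$. By (7) its denominator is at most $CR_t^{1/2}$.

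For the lower bound, let $x=R_t/2$. Let $D\subset(s_t,s_t+x]$ be finite, and let $w$ be the weights of $\Pi_{B\cup D}\xi$. Lemma 4 gives

$$V(B\cup D)-V(B)=\sum_{b\in D}w_be_B(b)\le e_B(s_\infty)\cdot Cx^{-1/2}e_{B\cup D}(s_\infty)\le Cx^{-1/2}e_B(s_\infty)^2.$$

By (12) and Lemma 6(iii), the supremum of the left side over $D$ is at least $cx$. $\square$

Call an open interval $J=(p,p+\ell)$ with $p+\ell<s_\infty$ a *hole* if it contains at most $\nu\ell^{-1/2}$ of the times $s_k$. For $\rho=1$ this means that it contains none. Its *relative length* is $\eta=\ell/x$, where $x=s_\infty-p$.

**Lemma 8.** *Let $J$ be a hole with $x$ sufficiently small, let $z$ be its midpoint, and let $v=s_\infty+2x$. Let $B$ be a record with times at most $s_\infty$ and exact observations at both ends of $J$. Suppose that its observations inside $J$ all belong to some $A_t$. Then*

$$\Gamma_B(z,v)^2\ge c\,\eta^{7/2}\,\Gamma_B(z,z)\Gamma_B(v,v).$$

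**Proof:** Let $B^\circ$ be $B$ without its observations in $J$. Regress $\sigma(v)$ on $B^\circ\cup\{z\}$, obtaining weights $w_b\ge0$. We first show that $w_z\ge c\eta^{3/2}$.

*Nearby observations carry substantial weight.* By (7), the residual variance is at most $C\sqrt x$. Let $L\ge1$ with $Lx\le s_\infty/2$, and call $b$ *near* if $b\ge s_\infty-Lx$. Suppose the near weights sum to at most $\frac12$. Apply (6) to $\sigma(v)-\sum w_b\sigma(b)$, keeping only $g\in(s_\infty-Lx,s_\infty)$ and $d\in(v,v+Lx)$. This shows that the residual variance is at least $c\sqrt{Lx}$, which is impossible for a large constant $L$. Fix such an $L$. The near weights then sum to more than $\frac12$.

*A second difference.* The normal equation $\Gamma(a,v)=\sum w_b\Gamma(a,b)$ holds at $a=p$, $a=z$ and $a=p+\ell$. Put $\bar n(y)=1+\int_y^\infty n$. By (5),

$$\partial_a\Gamma(a,v)=U(a)\bar n(v-a),$$

which lies between $cx^{-1/2}$ and $Cx^{-1/2}$ on $J$. Let $\langle\cdot\rangle_-$ and $\langle\cdot\rangle_+$ be the averages over the left and right halves of $J$ with this weight. Let $q_b(a)=\partial_a\Gamma(a,b)/\partial_a\Gamma(a,v)$. Differencing the normal equations gives $\sum w_b\langle q_b\rangle_\pm=1$, and so

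$$\sum_bw_b\big(\langle q_b\rangle_+-\langle q_b\rangle_-\big)=0. \tag{14}$$

Again by (5),

$$q_b(a)=\frac{\bar n(b-a)}{\bar n(v-a)}\quad(b>a),\qquad q_b(a)=-\sqrt{\frac{2b}{\pi a(a-b)}}\ \frac1{\bar n(v-a)}\quad(b<a).$$

As $y\to0$ we have $\bar n(y)\sim\sqrt{2/(\pi y)}$ and $n(y)/\bar n(y)\sim1/(2y)$. There are three cases.

- If $b$ is to the right of $J$, then $b-a<x$ and $v-a>2x$. Hence $q_b\ge1$ and $(\log q_b)'\ge c/x$ on $J$.
- If $b$ is to the left of $J$, then $q_b$ is negative and $(\log|q_b|)'\le-c/x$. If $b$ is also near, then $|q_b|\ge c$.
- If $b=z$, then (7) gives $|\langle q_z\rangle_\pm|\le C\sqrt\ell/(\ell x^{-1/2})=C\eta^{-1/2}$.

Thus the differences in (14) are nonnegative for $b\ne z$, and at least $c\eta$ for near $b\ne z$. It follows that $C\eta^{-1/2}w_z\ge c\eta(\frac12-w_z)$, so $w_z\ge c\eta^{3/2}$.

*Conclusion.* Apply (6) to the residual of $\sigma(z)$ on $B^\circ$, with $g$ in the left half of $J$ and $d$ in the right half. This gives $\Gamma_{B^\circ}(z,z)\ge c\sqrt\ell$. Hence

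$$\Gamma_{B^\circ}(z,v)=w_z\Gamma_{B^\circ}(z,z)\ge c\eta^{3/2}\sqrt\ell.$$

If $\nu>0$, restore the removed observations one at a time. By (7)–(9), each divides the partial covariance of $z$ and $v$ by at most $1+C\sqrt\ell/\nu$. There are at most $\nu\ell^{-1/2}$ of them, so the total loss is a constant factor. Finally, (7) gives $\Gamma_B(z,z)\le C\sqrt\ell$ and $\Gamma_B(v,v)\le C\sqrt x$. $\square$

**Lemma 9.** *There is a neighborhood of $s_\infty$ in which every family of disjoint holes satisfies $\sum\eta^{7/2}\le C$.*

**Proof:** Take finitely many disjoint holes, and a large $t$ such that $s_t$ lies beyond all of them. Add exact observations at their endpoints to $A_t^+$. Then add their midpoints one at a time.

Suppose the midpoint $z$ is added to the current record $B$, and let $v$ be as in Lemma 8. Using (8), Lemma 3(ii), (9) and Lemma 8 in turn,

$$1-\frac{e_{B\cup\{z\}}(s_\infty)}{e_B(s_\infty)}=\frac{\Gamma_B(z,s_\infty)\,e_B(z)}{e_B(s_\infty)\,\Gamma_B(z,z)}\ge\frac{\Gamma_B(z,v)\,e_B(z)}{e_B(v)\,\Gamma_B(z,z)}\ge\frac{\Gamma_B(z,v)^2}{\Gamma_B(v,v)\Gamma_B(z,z)}\ge c\eta^{7/2}.$$

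Lemma 7 applies to the first and last records. Therefore $\prod(1-c\eta^{7/2})$ is bounded below by a positive constant independent of the family. $\square$

**Lemma 10.** *As $t\to\infty$, $\ V_\infty-V(A_t)\ge\bar V(s_\infty)-\bar V(s_t)-o(R_t)$.*

**Proof:** Fix $\eta\in(0,1)$. For $b<s_\infty$ put $\ell=\eta(s_\infty-b)$. If $(b,b+\ell)$ were a hole for values of $b$ arbitrarily close to $s_\infty$, we could select infinitely many disjoint ones, contrary to Lemma 9. So for $b$ close to $s_\infty$ this interval contains more than $\nu\ell^{-1/2}$ of the times $s_k$. By (7), the average of the corresponding observations is within squared distance $C\sqrt\ell$ of $\sigma(b)$. Since $\eta$ is arbitrary,

$$\sup_{s_t\le b\le s_\infty}\operatorname{dist}(\sigma(b),\mathcal M)^2=o(R_t^{1/2}). \tag{15}$$

Let $D\subset[s_t,s_\infty]$ be finite and contain $s_t$. For $k\ge t$, let $w$ be the weights of $\Pi_B\xi$, where $B=A_k\cup D$. By (11), the concavity in Lemma 4, and Lemma 7,

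$$\sum_{b\in D}w_b\le CR_t^{-1/2}e_{A_t^+}(s_\infty+R_t)\le2CR_t^{-1/2}e_{A_t^+}(s_\infty)\le C'R_t^{1/4}.$$

Hence

$$V(B)-V(A_k)=\operatorname{dist}(\Pi_B\xi,\operatorname{span}A_k)^2\le CR_t^{1/2}\max_{b\in D}\operatorname{dist}(\sigma(b),\operatorname{span}A_k)^2.$$

Let $k\to\infty$ and use (15). We obtain $V(A_t\cup D)\le V_\infty+o(R_t)$, uniformly in $D$. Now apply (12). $\square$

**Proof of Theorem 1:** Combine (13), Lemma 10 and Lemma 6(ii). Dividing by $R_t$ and letting $t\to\infty$ gives $\alpha/(1-\delta)^2\ge\alpha_c(1-2s_\infty)$. That is,

$$s_\infty\ge\frac12\Big(1-\frac{\alpha}{\alpha_c(1-\rho\epsilon^2)^2}\Big).$$

With Lemma 1, this proves the lower bound in (i).

In the other direction, (4) and Lemma 6(i) give

$$\alpha s_\infty\le\delta+\alpha_cs_\infty\big(1-c_0\min(s_\infty,1)\big).$$

Recall that $s_\infty\le1/\alpha$. Every positive limit point $s$ of $s_\infty$ as $\epsilon\to0$ therefore satisfies $c_0\min(s,1)\le1-\alpha/\alpha_c$. For $\alpha\ge\alpha_c$ there is no such point, which proves (ii). For $\alpha<\alpha_c$ the upper bound in (i) follows from $2\Phi(\sqrt s)-1\le\sqrt{\min(s,1)}$. $\square$

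**Proof of Theorem 2:** By Lemma 1, $(\epsilon_\infty-\epsilon_t)/R_t$ has a finite positive limit.

If $\rho=1$, the intervals $(s_k,s_{k+1})$ are disjoint holes, with relative lengths $\eta_k=1-R_{k+1}/R_k$. So $\sum\eta_k^{7/2}<\infty$. Hölder's inequality, applied to the tails of this series, gives

$$\log(1/R_t)\le C+2\sum_{k<t}\eta_k=o(t^{5/7}).$$

If $\rho<1$, fix $\eta\in(0,\frac12)$. For large $t$, the interval of length $2\eta R_t$ starting at $s_\infty-2R_t$ is not a hole, as in the proof of Lemma 10. It lies to the left of $s_t$, so $t>\nu(2\eta R_t)^{-1/2}$. Since $\eta$ is arbitrary, $t^2R_t\to\infty$. $\square$

## 6 Numerical results

The function $\log H(\theta)+\frac12\log\cos\theta$ extends continuously to $[0,\pi/2]$. At multiples of $\pi/12$ its approximate values are

$$0.0851,\quad0.0731,\quad0.0373,\quad-0.0206,\quad-0.0913,\quad-0.1415,\quad-0.1208.$$

Simpson's rule gives the mean $-0.0278$. Adding $\frac12\log2$ gives $0.3188$ for the mean of $\log H$, so $\alpha_c\approx0.727$. No proof depends on this quadrature.

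| Activity $\rho$ | Memoryless | History-dependent |
|---|---|---|
| 1 | 0.637 | 0.727 |
| 0.5 | 0.318 | 0.727 |
| 0.04 | 0.025 | 0.727 |

Table 1: Theoretical capacity $m/K$ under sign signalling. The last row is the cortical activity level quoted in [2].

## 7 Discussion

The advantage of history found in [2] survives as an increase in capacity. The memoryless value $2/\pi$ is the reciprocal of the arithmetic mean of $H$, and $\alpha_c$ is the reciprocal of its geometric mean. One would expect averaging over time to compensate for low activity. The rise above $2/\pi$ has a different source: a neuron's record of past signs reveals part of the strength of its belief.

The same mechanism slows convergence. A change of size $\Delta$ in $s_t$ flips a fraction of order $\sqrt\Delta$ of the neurons, and these flips carry new information. By Theorem 2 the resulting improvements never die out geometrically. We do not claim that the exponent $5/7$ is sharp.

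Our results assume strong dilution with independently chosen synapses, and take the large-network limit before the long-time limit. They do not cover censored activation, or the policy of [2] in which a neuron also uses its own cue bit as a prior. That policy starts the Brownian motion away from zero, and Lemma 6(ii) would need a replacement at times of order $\epsilon^2$.

## Appendix A: Proof of Lemma 3

We use the following theorem of Curtis, Ingerman and Morrow [13, Theorem 4]. The link between planarity and positivity of minors is developed further by Fomin [14].

*Let $(\kappa_{ij})_{i\ne j}$ be a symmetric array indexed by finitely many points of a circle. Suppose that $\det(\kappa_{p_iq_j})\ge0$ whenever distinct points $p_1,\dots,p_k,q_k,\dots,q_1$ are in circular order. Then there is a resistor network embedded in the disc, with these points as boundary nodes, in which boundary potentials $\varphi$ drive the current $\sum_j\kappa_{ij}(\varphi_i-\varphi_j)$ into node $i$.*

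**Construction of the network.** Fix times $0<a_1<\dots<a_r=\infty$. They determine the cells

$$J_0=(0,a_1),\quad J_1=(a_1,a_2),\quad\dots,\quad J_{r-1}=(a_{r-1},\infty),\quad J_r=\{\infty\}.$$

Place the cells in this order on a circle, and put $\kappa_{ij}=\kappa_{ji}=\kappa(J_i\times J_j)>0$ for $i<j$.

By multilinearity, it suffices to check the determinant condition for the symmetrized density of $\kappa$, at points of $(0,\infty]$. Exchanging the two lists and reversing both if necessary, we may assume that $p_1<\dots<p_k<\infty$, with no $q_j$ between them. The list $q_1,\dots,q_k$ then consists of points below $p_1$ in decreasing order, possibly $\infty$, and finite points above $p_k$ in decreasing order.

Divide the row of $x=p_i$ by $U(x)$, and write $(1-y)^{-3/2}=\sum_{j\ge0}\gamma_jy^j$, where $\gamma_j>0$. Up to positive column factors, the three kinds of columns are

$$\sum_j\gamma_jq^jx^{-j-1},\qquad1,\qquad e^{x/2}\sum_j\gamma_jq^{-j}x^j.$$

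Expand these in powers of $x$, and order the exponents increasingly. The coefficient matrix is block diagonal, with one block for negative exponents and one for the others.

Recall that generalized Vandermonde matrices and Pascal's matrix are *totally nonnegative*, meaning that all their minors are nonnegative [15].

- The first block is a positively rescaled Vandermonde matrix with both orders reversed.
- The finite-$q$ columns of the second block are the product of the lower triangular matrix $\big(2^{-(i-j)}/(i-j)!\big)$ and the matrix $(\gamma_jq^{-j})$. These are a rescaled Pascal matrix and a rescaled Vandermonde matrix.
- The column of $q=\infty$ is the first unit vector, placed first in the second block. Adjoining it preserves total nonnegativity.

So the coefficient matrix is totally nonnegative, as is the matrix of powers of the $p_i$. All series converge absolutely, and the Cauchy–Binet formula gives the determinant condition.

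We therefore have a planar network. We may take it connected, since all $\kappa_{ij}$ are positive.

**Potentials.** Let $\Omega$ be the inverse of the matrix $(\Gamma(a_k,a_l))$. Its $k$th column minimizes $w^T\Gamma w-2w_k$. Writing $w_l=\varphi_{l-1}-\varphi_l$ and using (6), this expression equals

$$\sum_{i<j}\kappa_{ij}(\varphi_i-\varphi_j)^2-2(\varphi_{k-1}-\varphi_k).$$

Hence

$$\Omega_{lk}=\varphi^k_{l-1}-\varphi^k_l,$$

where $\varphi^k$ is the potential when a unit current enters at node $k-1$ and leaves at node $k$.

We use the maximum principle in the following form. Take a level strictly between the extreme values of a potential. Every node above that level is joined, by a path above the level, to a node where current enters. Likewise every node below it is joined, below the level, to a node where current leaves. Paths of the two kinds cannot cross.

Go around the circle in increasing order from $k$ to $k-1$. Suppose node $i$ precedes node $j$ and $\varphi_i^k>\varphi_j^k$. At an intermediate level, the paths from $i$ to $k-1$ and from $j$ to $k$ would cross. So $\varphi^k$ is nondecreasing along this route, and

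$$\Omega_{lk}\le0\qquad(l\ne k). \tag{16}$$

Next we claim that

$$\Omega_{kl}\Omega_{l'r}\ge\Omega_{kl'}\Omega_{lr}\qquad(k<l<l'<r). \tag{17}$$

Suppose not. Then $\Omega_{lr}<0$. Take $\lambda$ slightly larger than $\Omega_{kl}/\Omega_{lr}$, and let $\psi=\varphi^k-\lambda\varphi^r$. This potential satisfies $\psi_l<\psi_{l-1}$ and $\psi_{l'}>\psi_{l'-1}$. So some node $j$ strictly between $l-1$ and $l'$ has lower potential than both. Choose a level separating $\psi_j$ from these two values.

Current enters only at $k-1$ and $r$, and leaves only at $k$ and $r-1$. A path below the level from $j$ to $k$ would cut $l-1$ off from both entry nodes. A path from $j$ to $r-1$ would do the same to $l'$. This contradiction proves (17).

**Exact records.** Let the times $a_k$ consist of the times of $B$, the arguments occurring in Lemma 3, and $\infty$. If an argument belongs to $B$, the assertions are trivial. Otherwise $\Gamma_B$, restricted to the arguments and $\infty$, is the inverse of the corresponding principal block $\Omega'$ of $\Omega$.

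By (16), $\Omega'$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore nonnegative, which proves (i). For (ii), let $z=a_k$, $u=a_l$ and $v=a_{l'}$. Jacobi's identity for complementary minors and (17) give

$$\Gamma_B(z,u)e_B(v)-\Gamma_B(z,v)e_B(u)=\frac{\Omega_{kl}\Omega_{l'r}-\Omega_{kl'}\Omega_{lr}}{\det\Omega'}\ge0.$$

**Noisy records.** Both assertions say that a minor of $\Gamma_B$ is nonnegative. Consider adding a noisy observation at $a$. If $\Gamma_B(a,a)=0$, nothing changes. Otherwise, since the update (8) has rank one, every minor is an affine function of $1/(\Gamma_B(a,a)+\nu_a)$. Its value thus lies between its values with the observation omitted and with the observation made exact. Induction on the number of noisy observations completes the proof. $\square$
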